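\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\emax}{E_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lin}{\mu_{\mathrm{lin}}}
\newcommand{\nd}{\bar d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On Supermodular Contracts and Rare Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deo-Campo Vuong, Dughmi, Patel, and Prasad gave an additive PTAS for multi-agent contracts with graph-based supermodular rewards and equal costs. Pashkovich and Skitsko extended it to arbitrary costs. Both schemes compute linear contracts, which are optimal when the task has two outcomes. We ask how far these results extend when it has more. We color the edges of the graph with $m$ colors. The task either fails or ends in one of $m$ outcomes, whose probabilities are the normalized numbers of edges of each color among the working agents. Rewards lie in $[0,1]$, and payments are nonnegative but otherwise unconstrained.

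We first show that an additive PTAS is impossible already with three outcomes, unless $\mathrm{P}=\mathrm{NP}$. Even on complete graphs with equal costs, it is NP-hard to distinguish optimal utility at least $1/8-\epsilon$ from optimal utility at most $\epsilon$.

We then give matching upper and lower bounds in two regimes, assuming $\mathrm{P}\ne\mathrm{NP}$. Suppose the optimal utility is at least $1-\delta$. For arbitrary costs and every fixed $m\ge2$, the best utility that can be guaranteed in polynomial time is $1-\sqrt{(m-1)\delta}\pm O(m\delta)$. For equal costs and every fixed $m\ge65$, it is exactly $\max\{0,1-(m-1)\delta/2\}$, and the best additive error is exactly $1-2/(m-1)$. Linear contracts attain neither guarantee.
\end{abstract}

\section{Introduction}

In the multi-agent hidden-action model \cite{BFN,DEFK}, a principal hires a team to carry out a task. Each agent privately decides whether to exert costly effort. The principal sees only the outcome of the task, so she motivates the agents with payments that depend on it. Her problem is to choose the team and the payments that maximize her expected reward minus her expected wage bill.

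Deo-Campo Vuong, Dughmi, Patel, and Prasad \cite{DDPP} studied this problem when efforts are complements. Their central case is the \emph{graph supermodular} reward: the $n$ agents are the nodes of a graph, and a team $S$ has expected reward $|E(S)|/\binom n2$. They ruled out multiplicative approximations and an additive FPTAS, and they gave an additive PTAS for equal costs. Pashkovich and Skitsko \cite{PS} obtained an additive PTAS for arbitrary costs.

These schemes compete with the best \emph{linear} contract, which pays each agent a fixed share of the reward. With two outcomes, this is the best contract of any kind. But a project can often succeed in several ways. A research team may produce an improved product, a patent, or, rarely, a new line of business. The way in which it succeeded says something about who worked, and a principal who uses this information can pay less. Do the approximation schemes extend to such a principal?

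We study this question in a model where the probability of each outcome other than failure is itself graph supermodular. The edges of the graph are colored with $m$ colors, and a uniformly random pair of agents is drawn. If both agents work and they are joined by an edge, the outcome is the color of that edge. Otherwise the task fails. When every color has reward $1$, the reward function is exactly that of \cite{DDPP}, and only the principal's information has changed.

\subsection*{Our Results and Techniques}

We write $\OPT\in[0,1]$ for the principal's optimal utility over all contracts with nonnegative payments. The number of colors $m$ is a constant throughout.

\subsubsection*{Hardness}

One additional outcome rules out an additive PTAS.

\medskip\noindent
\textbf{Main Result 1 (Theorem~\ref{thm:hard}):} With three outcomes, it is NP-hard to distinguish $\OPT\ge1/8-\epsilon$ from $\OPT\le\epsilon$. This holds for equal costs, unit rewards, and a complete graph.
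\medskip

The gap in the hardness result of \cite{DDPP} is $\Theta(1/n^2)$, whereas ours is constant. Moreover, the optimal linear contract for our instances is trivial to compute.

The reduction uses a rare color to join a small set of \emph{switch} agents to a large set of \emph{workers}. If the principal hires the right switches, this color induces a forest of stars, and it becomes a precise signal of the workers' effort. If she hires many conflicting switches, the edges between them drown out the signal. The color has almost no effect on the reward, but it has a constant effect on the wage bill.

\subsubsection*{Matching Algorithms}

We show that this construction is the worst possible in two regimes.

\medskip\noindent
\textbf{Main Result 2 (Theorems~\ref{thm:hard} and~\ref{thm:general}):} Fix $m\ge2$ and allow arbitrary costs. If $\OPT\ge1-\delta$, a deterministic polynomial time algorithm obtains utility at least $1-\sqrt{(m-1)\delta}-64m\delta$. For every fixed $\delta\in(0,1/m]$, it is NP-hard to obtain $1-\sqrt{(m-1)\delta}+(m-1)\delta/4+\epsilon$.

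\medskip\noindent
\textbf{Main Result 3 (Theorems~\ref{thm:hard} and~\ref{thm:equal}):} Fix $m\ge65$ and assume equal costs. If $\OPT\ge1-\delta$, the same algorithm obtains utility at least $\max\{0,1-(m-1)\delta/2\}$. For every fixed $\delta\in(0,1)$, it is NP-hard to exceed this by any constant.
\medskip

Main Result 2 determines the leading term of the loss as $\delta\to0$. With three outcomes, for example, the answer is $1-\sqrt\delta\pm O(\delta)$. Main Result 3 determines the whole approximation curve. In both cases the algorithm has to use nonlinear contracts. The corresponding losses of the best linear contract can be as large as $\sqrt{2(m-1)\delta}-O(m\delta)$ and $\min\{1,(m-1)\delta\}$ (Example~\ref{ex:linear}).

An edge carries information about both of its endpoints. In a star, half of this information is spent on the center, while in a matching all of it is useful. The algorithm shows, roughly, that an instance can hide only signals of the first kind. A procedure based on vertex cover deletes few agents and leaves a team in which no color is dominated by edges outside the optimal team. Each edge of the optimal team then either survives and can still be used, or has lost an endpoint and so served at most one remaining agent. This accounts for the factor of $2$ gained over linear contracts. We get $m-1$ rather than $m$ because a color that carries much of the reward is too common to be very informative.

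\subsection*{Related Work}

\paragraph{Multi-Agent Contracts}
The model is due to Babaioff, Feldman, and Nisan \cite{BFN} and D\"utting, Ezra, Feldman, and Kesselheim \cite{DEFK}. The closest works to ours are \cite{DDPP,PS}, whose schemes build on the sampling method of Arora, Karger, and Karpinski \cite{AKK}. Ezra, Feldman, Molina, and Schlesinger \cite{EFMS} study supermodular rewards with two outcomes and many actions per agent. They rule out multiplicative approximations for two agents and give an additive FPTAS for constantly many agents. With two outcomes, a multiplicative PTAS is ruled out for coverage rewards in \cite{EFS} and for OXS rewards in \cite{FSS}. Like the reduction of \cite{FSS}, ours has some agents that encode a solution and others whose wages test it.

\paragraph{Contracts with Many Outcomes}
The role of likelihood ratios in optimal contracts is classical \cite{Hol}, and Observation~\ref{obs:pay} is an instance of it. Linear contracts are max-min optimal when only expected rewards are known \cite{DRT19,DEFK}, but they can be far from optimal when the outcome distributions are known \cite{DRT19}. Hardness of approximating general contracts is known for one agent with exponentially many outcomes \cite{DRT21} or with private types \cite{CMG21}, and for teams in which each agent has an individual outcome \cite{CMG23}. We know of no earlier approximability results for unconstrained team contracts with graph supermodular rewards and three or more joint outcomes.

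\paragraph{Techniques}
Our reduction starts from the graph of Feige et al.\ \cite{FGLSS}. The deletion procedure uses the local ratio method of Bar-Yehuda and Even \cite{BE} with degree-proportional weights, as in \cite{Bar}. The final peeling step is in the spirit of the coring arguments of \cite{DDPP,PS}.

\section{Preliminaries}

\paragraph{The Model}
There is a set $V$ of $n\ge2$ agents, each of whom either works or shirks. A \emph{team} is the set of agents who work. Working costs agent $i$ the amount $2c_i/n^2$, where $c_i>0$. This scaling simplifies the formulas, and we refer to $c_i$ as the cost of $i$.

We are given a simple graph on $V$ whose edges are colored with colors $\omega\in[m]$. Let $e_\omega(S)$ be the number of edges of color $\omega$ inside $S$, and let $d_\omega(i,S)$ be the number of edges of color $\omega$ from $i$ to $S$. The outcomes are $0,1,\dots,m$. Team $S$ produces outcome $\omega\in[m]$ with probability
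\[
q_\omega(S)=\frac{e_\omega(S)}{\emax},\qquad \emax=\binom n2,
\]
and it produces outcome $0$ otherwise.

\paragraph{Reward Function}
Outcome $0$ has reward $0$, and outcome $\omega\in[m]$ has reward $r_\omega\in[0,1]$. The expected reward is $f(S)=\sum_{\omega\in[m]} r_\omega q_\omega(S)$. We say that rewards are \emph{unit} if $r_\omega=1$ for all $\omega\in[m]$.

\paragraph{Contracts and Equilibrium}
A contract specifies a payment $t_i(\omega)\ge0$ for each agent and outcome. As in \cite{DEFK,DDPP}, the principal chooses a contract together with a pure Nash equilibrium of the game that it induces. There is no budget constraint on the payments.

Define the \emph{visibility} of agent $i\in S$ in color $\omega$, and the agent's overall visibility, by
\[
\lambda_{i,\omega}(S)=\frac{n\,d_\omega(i,S)}{2e_\omega(S)},\qquad
\lambda_i(S)=\max_{\omega\in[m]}\lambda_{i,\omega}(S).
\]
We set $\lambda_{i,\omega}(S)=0$ if $e_\omega(S)=0$.

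\begin{observation}\label{obs:pay}
The principal's best utility over contracts for which $S$ is an equilibrium is
\[
\mu(S)=f(S)-\frac1n\sum_{i\in S}\frac{c_i}{\lambda_i(S)},
\]
where $\mu(S)=-\infty$ means that there is no such contract. A contract that attains a finite $\mu(S)$ can be computed in polynomial time.
\end{observation}
\begin{proof}
Agents outside $S$ shirk if they are paid nothing. Agent $i\in S$ is willing to work if and only if
\[
\sum_{\omega\in[m]}\bigl(t_i(\omega)-t_i(0)\bigr)\frac{d_\omega(i,S)}{\emax}\ge\frac{2c_i}{n^2}.
\]
Since $d_\omega(i,S)\le 2\lambda_i(S)e_\omega(S)/n$, the left side is at most $2\lambda_i(S)/n$ times the expected payment to $i$. That payment is therefore at least $c_i/(n\lambda_i(S))$. Equality is attained by paying only on a color in which $i$ is most visible.
\end{proof}

\begin{definition}[Colored Graph Supermodular Contract Problem ($m$-GSC)]
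Given a graph with $m$ edge colors, rational rewards, and rational costs, find a team $S$ that maximizes $\mu(S)$. The maximum is denoted $\OPT$.
\end{definition}

Since $\mu(\emptyset)=0$, we have $\OPT\in[0,1]$. The case of $m=1$, unit rewards, and equal costs is the problem U-GSC of \cite{DDPP}.

\paragraph{Degrees and Linear Contracts}
Let $\nd_i(S)=\sum_{\omega}r_\omega d_\omega(i,S)/(n-1)\in[0,1]$ be the normalized weighted degree of $i$. The marginal reward of $i\in S$ is $2\nd_i(S)/n$, so deleting an agent lowers $f$ by at most $2/n$. A linear contract must give $i\in S$ a share $c_i/(n\nd_i(S))$ of the reward. The best linear contract for $S$ thus has utility
\[
\lin(S)=f(S)\Bigl(1-\frac1n\sum_{i\in S}\frac{c_i}{\nd_i(S)}\Bigr).
\]
The following facts are immediate from the definitions. For all $S\subseteq V$, $i\in S$, and $\omega\in[m]$,
\begin{gather}
\sum_{j\in S}\lambda_{j,\omega}(S)\le n,\label{eq:mass}\\
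q_\omega(S)\lambda_{i,\omega}(S)=\frac{d_\omega(i,S)}{n-1}\le1,
\qquad\text{and hence}\qquad \nd_i(S)\le f(S)\lambda_i(S),\label{eq:common}\\
f(S)=\frac1n\sum_{j\in S}\nd_j(S)\le\frac{|S|(|S|-1)}{n(n-1)}\le\frac{|S|^2}{n^2}.\label{eq:size}
\end{gather}
From now on $m\ge2$, and we write $s=m-1$.

\section{Hardness Beyond Binary Outcomes}\label{sec:hard}

All of our lower bounds come from one reduction.

\begin{theorem}[Hardness of $m$-GSC]\label{thm:hard}
Fix $m\ge2$, $r_1=1$, and any rationals $r_2,\dots,r_m\in[0,1]$. Each of the following is NP-hard on complete graphs, for every sufficiently small constant $\epsilon>0$.
\begin{enumerate}
\item With equal costs, distinguishing $\OPT\ge\alpha_m-\epsilon$ from $\OPT\le\epsilon$. Here $\alpha_m=s/8$ for $s\le4$, and $\alpha_m=1-2/s$ for $s\ge4$.
\item With equal costs, $m\ge4$, and fixed $\delta\in(0,1)$, distinguishing $\OPT\ge1-\delta$ from $\OPT\le\max\{0,1-s\delta/2\}+\epsilon$.
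\item With two cost values and fixed $\delta\in(0,1/m]$, distinguishing $\OPT\ge1-\delta$ from $\OPT\le1-\sqrt{s\delta}+s\delta/4+\epsilon$.
\end{enumerate}
\end{theorem}

We use the following standard form of the PCP theorem.

\begin{theorem}[\cite{FGLSS,AS,ALMSS}]\label{thm:pcp}
For every $\eta>0$ there is an integer $D$ for which the following problem is NP-hard. The input is a graph $H$ whose vertices are partitioned into $M$ groups, each of size at most $D$. In a positive instance, some independent set contains exactly one vertex from every group. In a negative instance, every independent set has at most $\eta M$ vertices. The goal is to distinguish the two cases.
\end{theorem}

Here the groups correspond to the random strings of a constant-query verifier with perfect completeness and soundness $\eta$. The vertices are its accepting views, and edges join inconsistent views.

In our instances, about an $x$ fraction of the agents are workers of cost $c$, and all other agents have cost $c'$. Define
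\[
Y(x,c,c')=1-\frac{2cx^2}{s}-c'(1-x),\qquad
L(x,c,c')=\max_{\substack{0\le y\le x\\0\le z\le1-x}}(y+z)\bigl(y+z-cy-c'z\bigr).
\]
The first quantity is what the principal earns when rare outcomes monitor all workers. The second is what she can earn without the rare outcomes.

\begin{lemma}\label{lem:gap}
Fix $m$ and the rewards as in Theorem~\ref{thm:hard}, rationals $x\in(0,1]$ and $c,c'\in(0,2]$, and $\epsilon\in(0,1)$. Let $\eta=\epsilon/7$. There is a polynomial time reduction from the problem of Theorem~\ref{thm:pcp} to $m$-GSC on complete graphs with costs in $\{c,c'\}$, such that positive instances have $\OPT\ge Y(x,c,c')-\epsilon$ and negative instances have $\OPT\le L(x,c,c')+\epsilon$.
\end{lemma}

\begin{proof}
Taking disjoint copies of $H$ preserves both cases. We may therefore assume that $M$ is larger than any given constant and that $H$ has maximum degree at most $D\sqrt M$. Asymptotic notation refers to $M\to\infty$. Let $b=M^2$, and fix a constant integer $K\ge D/\eta$ such that $K/x$ is an integer.

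\emph{Construction.} For each color $\omega\in\{2,\dots,m\}$, create
\begin{itemize}
\item a \emph{switch} $(\omega,u,j)$ for each vertex $u$ of $H$ and each $j\in[b]$;
\item a block $B(\omega,g,j)$ of $K$ \emph{workers} for each group $g$ and each $j\in[b]$.
\end{itemize}
The edges of color $\omega$ are of two kinds. \emph{Star edges} join $(\omega,u,j)$ to every worker in $B(\omega,g,j)$, where $g$ is the group of $u$. \emph{Conflict edges} join $(\omega,u,j)$ to $(\omega,v,j')$ for every edge $uv$ of $H$ and all $j,j'\in[b]$.

There are $W=sMbK$ workers. Add $W/x-W$ \emph{plain} agents, and join every pair of agents that is not yet joined by an edge of color $1$. Workers have cost $c$, and all other agents have cost $c'$.

The number of switches is at most $sMDb\le\eta W\le\eta n$. Hence $n=\Theta(M^3)$. There are at most $xn$ workers and at most $(1-x)n$ plain agents. Every agent meets at most $D+K+D\sqrt M\,b=o(n)$ edges of colors other than $1$. So, uniformly over teams $S$ of size $\sigma n$ with $\sigma\ge\eta$ and over $i\in S$,
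\begin{equation}\label{eq:colorone}
f(S)=\sigma^2-o(1),\qquad \lambda_{i,1}(S)=\frac{1\pm o(1)}{\sigma}.
\end{equation}

\emph{Positive instances.} Let $I$ be an independent set with one vertex from each group. Let $S$ consist of all workers, all plain agents, and the switches $(\omega,u,j)$ with $u\in I$. Then $|S|\ge(1-\eta)n$, so $f(S)\ge1-2\eta-o(1)$.

The team contains no conflict edge, and each worker meets exactly one of its star edges. Thus $e_\omega(S)=W/s$ for each $\omega\ge2$, and each worker has visibility at least $sn/(2W)\ge s/(2x)$. The workers are paid at most $2cx^2/s$ in total. There are at most $(1-x+\eta)n$ other members, each with visibility at least $1-o(1)$ by \eqref{eq:colorone}. Therefore $\mu(S)\ge Y(x,c,c')-4\eta-o(1)$.

\emph{Negative instances.} Let $S$ be any team, of size $\sigma n$. If $\sigma<\eta$, then $\mu(S)\le\eta^2$, which suffices because $L(x,c,c')\ge0$. Assume that $\sigma\ge\eta$. Call a worker $i\in S$ \emph{monitored} if $\lambda_{i,\omega}(S)>1$ for some $\omega\ge2$. This $\omega$ can only be the color of the worker's block. We claim that at most $2\eta n$ workers are monitored.

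Fix $\omega\ge2$, and call a vertex $u$ of $H$ \emph{heavy} if $S$ contains at least $\eta b/D$ of the switches $(\omega,u,\cdot)$. If two heavy vertices are adjacent, then $e_\omega(S)\ge(\eta b/D)^2$. A worker meets at most $D$ edges of color $\omega$, so its visibility in this color is $O(n/b^2)=o(1)$, and the color monitors nobody. Otherwise the heavy vertices are independent, so there are at most $\eta M$ of them. The number of switches of color $\omega$ in $S$ is then at most
\[
\eta M\cdot b+DM\cdot\frac{\eta b}{D}=2\eta Mb.
\]
These switches have star edges to at most $2\eta MbK$ workers. Summing over the $s$ colors proves the claim.

Suppose that $S$ contains $yn$ workers and $zn$ plain agents. Then $y\le x$, $z\le1-x$, and $y+z\le\sigma\le y+z+\eta$. By \eqref{eq:colorone}, the plain agents and the unmonitored workers have visibility at most $(1+o(1))/\sigma$. As $c\le2$, the wage bill is at least $\sigma(cy+c'z)-4\eta-o(1)$. The reward is at most $\sigma^2\le(y+z)^2+2\eta$. Therefore $\mu(S)\le L(x,c,c')+6\eta+o(1)$.
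\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We apply Lemma~\ref{lem:gap} with a sufficiently small error and the following parameters.
\begin{enumerate}
\item Take $c=c'=1$ and $x=\min\{1,s/4\}$. Then $L=0$ and $Y=x-2x^2/s=\alpha_m$.
\item Take $x=1$, and let $c=c'$ be a rational slightly below $\min\{1,s\delta/2\}$. Then $Y=1-2c/s>1-\delta$ and $L=1-c$.
\item Take $c=2$, a rational $x$ slightly below $\sqrt{s\delta}/2$, and a sufficiently small rational $c'>0$. Then $Y\ge1-4x^2/s-c'>1-\delta$. The expression that defines $L$ is at most $(y+z)(z-y)\le z^2$. So $L\le(1-x)^2$, which is arbitrarily close to $1-\sqrt{s\delta}+s\delta/4$.\qedhere
\end{enumerate}
\end{proof}

\section{Matching Algorithms for the $m$-GSC Problem}\label{sec:alg}

\subsection*{Linear Contracts Fall Short}

One could ignore the colors and look for a good linear contract. With equal costs this gives a nontrivial guarantee (Appendix~\ref{app:linear}), but it does not match Theorem~\ref{thm:hard}.

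\begin{example}\label{ex:linear}
Take a complete graph with unit rewards, $xn$ workers of cost $c$, and $(1-x)n$ other agents of cost $c'$. Split the workers into $s$ parts of the same even size. Give a perfect matching in each part its own color from $\{2,\dots,m\}$, and give all remaining edges color $1$.

In the team $V$, the workers have visibility at least $s/x$, and the other agents have visibility at least $1$. Hence $\OPT\ge1-cx^2/s-c'(1-x)$. On the other hand, $f(S)/\nd_i(S)=|S|/n$ for every team with at least two members, so no linear contract earns more than $L(x,c,c')$.

Let $0<\delta\le1/s$. With $x=1$ and $c=s\delta$, we get equal costs and $\OPT\ge1-\delta$, while linear contracts earn at most $1-s\delta$. With $c=2$, $x$ slightly below $\sqrt{s\delta/2}$, and $c'$ small, we get $\OPT\ge1-\delta$, while linear contracts earn at most $1-\sqrt{2s\delta}+s\delta/2+\epsilon$.
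\end{example}

\subsection{Building Blocks}

In Section~\ref{sec:hard}, a color became useless when most of its edges met agents outside the optimal team. The next lemma removes this problem for all colors at once, without knowing the optimal team.

\begin{lemma}[Cleaning]\label{lem:clean}
Given $U\subseteq V$, one can compute in deterministic time $n^{O(m\log m)}$ a family $\mathcal F(U)$ of subsets of $U$ with the following property. For every $S\subseteq V$, some $T\in\mathcal F(U)$ satisfies
\[
|U\setminus T|\le4|U\setminus S|\qquad\text{and}\qquad
e_\omega(T)\le4e_\omega(T\cap S)\quad\text{for all }\omega\in[m].
\]
\end{lemma}

\begin{proof}
A \emph{state} is a set $T$ together with a weight $w_v>0$ for each $v\in T$. Initially $T=U$ and all weights are $1$. The operation $\textsc{Halve}(\omega)$ applies to any state with $e_\omega(T)>0$. It records $e_0=e_\omega(T)$ and repeats the following step while $e_\omega(T)>e_0/2$:
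\begin{quote}
Let $\theta$ be the minimum of $w_v/d_\omega(v,T)$ over all $v\in T$ with $d_\omega(v,T)>0$. Subtract $\theta\,d_\omega(v,T)$ from every weight $w_v$, and delete the agents whose weight becomes $0$.
\end{quote}
Let $\mathcal F(U)$ consist of all sets reachable from the initial state by a possibly empty sequence of operations.

Each color can be halved at most $2\log_2n$ times, so a sequence has length at most $2m\log_2n$. There are thus $n^{O(m\log m)}$ sequences. Each step deletes an agent, so a sequence has at most $n$ steps in total. Each step multiplies the common denominator of the weights by at most $n$, so the weights have polynomial length.

Fix $S$, and consider a sequence that halves some color with $e_\omega(T)>4e_\omega(T\cap S)$ for as long as one exists. Its final set has the second property. At the start of every step,
\[
e_\omega(T\cap S)<\frac{e_0}4<\frac{e_\omega(T)}2.
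\]
So at least half of the edges of color $\omega$ in $T$ have an endpoint outside $S$, and
\[
\sum_{v\in T\setminus S}d_\omega(v,T)\ge\frac{e_\omega(T)}2=\frac14\sum_{v\in T}d_\omega(v,T).
\]
At least a quarter of all subtracted weight therefore comes from $U\setminus S$, whose initial weight is $|U\setminus S|$. Each deleted agent has lost weight $1$, which gives the first property.
\end{proof}

For the rest of the paper, fix an optimal team $S^*$ and write
\[
\delta=1-\OPT=a+P,\qquad a=1-f(S^*),\qquad P=\frac1n\sum_{i\in S^*}\frac{c_i}{\lambda_i(S^*)}.
\]
Thus $a$ is the forgone reward and $P$ is the wage bill. Since $\delta\le1$,
\begin{equation}\label{eq:P}
P=\delta-a\le\delta(1-a)=\delta f(S^*).
\end{equation}
Assign each $i\in S^*$ a \emph{best color} $\omega$, for which $\lambda_{i,\omega}(S^*)=\lambda_i(S^*)>0$. Define
\[
\gamma_i=1-\nd_i(V),\qquad U=\{i\in V:\gamma_i\le1/2\},
\]
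and let $T\in\mathcal F(U)$ be the set that Lemma~\ref{lem:clean} provides for $S^*$.

The next lemma says that $T$ is large, and that no agent of $U$ has visibility much below $1$ on average in a large team.

\begin{lemma}\label{lem:large}
The following statements hold.
\begin{enumerate}
\item $|V\setminus S^*|\le an$, $\ |V\setminus T|\le4an$, and $f(T)\ge f(T\cap S^*)\ge1-9a$.
\item $\sum_{i\in V}\gamma_i\le an$.
\item If $R\subseteq U$ and $|V\setminus R|\le n/7$, then $1/\lambda_i(R)\le1+3\gamma_i$ for all $i\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:size},
\[
an=|V\setminus S^*|+\sum_{i\in S^*}\bigl(1-\nd_i(S^*)\bigr)\ge|U\setminus S^*|+\tfrac12|V\setminus U|.
\]
This gives $|V\setminus S^*|\le an$ and $|V\setminus T|\le|V\setminus U|+4|U\setminus S^*|\le4an$. Deleting at most $4an$ agents from $S^*$ lowers $f$ by at most $8a$, which completes the first part. For the second part, $\sum_i\gamma_i=n(1-f(V))\le an$.

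For the third part, let $k=(|R|-1)/(n-1)$. Either $R=V$ or $n\ge7$, and in both cases $k\ge5/6$. We have $\nd_i(R)\ge k-\gamma_i\ge1/3$ and $f(R)\le k$. By \eqref{eq:common},
\[
\frac1{\lambda_i(R)}\le\frac{k}{k-\gamma_i}\le1+3\gamma_i.\qedhere
\]
\end{proof}

\subsection{The Main Algorithm}

An agent adds at most $2/n$ to the reward, so Algorithm~\ref{alg:main} also tries to dismiss the agents whose wages exceed this amount. It runs in polynomial time for every fixed $m$.

\begin{algorithm}[ht]
\caption{Clean and peel}\label{alg:main}
\textbf{Input:} An instance of $m$-GSC.\\
\textbf{Output:} A team, to be paid as in Observation~\ref{obs:pay}.
\begin{algorithmic}
\State $U\gets\{i\in V:\nd_i(V)\ge1/2\}$ and $\mathcal C\gets\{\emptyset\}$
\For{each $T\in\mathcal F(U)$}
  \State $R\gets T$
  \While{some $i\in R$ has $c_i>2\lambda_i(R)$}
    \State delete one such agent from $R$
  \EndWhile
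  \State add $T$ and $R$ to $\mathcal C$
\EndFor
\State \Return a team in $\mathcal C$ that maximizes $\mu$
\end{algorithmic}
\end{algorithm}

\subsection*{Arbitrary Costs}

\begin{theorem}\label{thm:general}
For $m\ge2$ and arbitrary costs, Algorithm~\ref{alg:main} obtains utility at least $1-\sqrt{s\delta}-64m\delta$, where $\delta=1-\OPT$.
\end{theorem}

\begin{proof}
If $m\delta>1/64$, the empty team suffices. Assume that $m\delta\le1/64$, and consider the iteration for the set $T$ fixed above. Let $R$ be its final set. For $i\in T$, let $R_i$ be the current set just before $i$ is deleted, or $R$ if $i$ is never deleted. The sets $R_i$ form a chain, and $i\in R_i$. Let
\[
p_i=\min\Bigl\{2,\frac{c_i}{\lambda_i(R_i)}\Bigr\}.
\]
A deleted agent has $p_i=2$, and its deletion lowers $f$ by at most $p_i/n$. A remaining agent is paid $p_i/n$. By Lemma~\ref{lem:large},
\begin{equation}\label{eq:charge}
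1-\mu(R)\le9a+\frac1n\sum_{i\in T}p_i.
\end{equation}
Let $A=\{i\in T:|V\setminus R_i|\le n/7\}$. We first bound the sum over $A$, and then show that $A=T$.

Take $i\in A\cap S^*$ with best color $\omega$, and let $o_i=c_i/\lambda_i(S^*)$. These numbers sum to at most $nP$. Write $\lambda_i(S^*)=g_i+h_i$, where
\[
g_i=\frac{n\,d_\omega(i,S^*\cap R_i)}{2e_\omega(S^*)},\qquad
h_i=\frac{n\,d_\omega(i,S^*\setminus R_i)}{2e_\omega(S^*)}.
\]
Since $e_\omega(R_i)\le e_\omega(T)\le4e_\omega(S^*)$, we have $\lambda_i(R_i)\ge g_i/4$, and so $p_ig_i\le4c_i$. Lemma~\ref{lem:large} gives $p_i\le(1+3\gamma_i)c_i$. Therefore
\[
p_i=\frac{o_i}{c_i}\,p_i(g_i+h_i)\le4o_i+(1+3\gamma_i)o_ih_i.
\]
Combining this with $p_i\le2$ yields
\begin{equation}\label{eq:pi}
p_i\le4o_i+6\gamma_i+\min\{2,o_ih_i\}.
\end{equation}

An edge $ij$ counts toward $h_i$ only if $j\notin R_i$, and toward $h_j$ only if $i\notin R_j$. One of $R_i$ and $R_j$ contains the other, so no edge counts twice. Hence the numbers $h_i$ of the agents with a given best color sum to at most $n/2$.

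Some color $\omega_0$ has $q_{\omega_0}(S^*)\ge f(S^*)/m$. By \eqref{eq:common}, the agents with this best color have $h_i\le m/f(S^*)$. By \eqref{eq:P}, their products $o_ih_i$ sum to at most $nm\delta$. For the agents of the other $s$ colors, Cauchy--Schwarz gives
\[
\sum_i\min\{2,o_ih_i\}\le\sum_i\sqrt{2o_ih_i}\le\sqrt{2\cdot nP\cdot\frac{sn}2}\le n\sqrt{s\delta}.
\]
Finally, $A\setminus S^*$ has at most $an$ agents, each with $p_i\le2$. Summing \eqref{eq:pi}, we obtain
\begin{equation}\label{eq:sumA}
\frac1n\sum_{i\in A}p_i\le4P+6a+2a+m\delta+\sqrt{s\delta}\le\sqrt{s\delta}+(m+8)\delta.
\end{equation}

Suppose that $|V\setminus R|>n/7$. Then $A$ contains more than $n/7-4an$ deleted agents, each with $p_i=2$. By \eqref{eq:sumA} and $m+16\le9m$,
\[
\frac27<\sqrt{s\delta}+(m+16)\delta\le\frac18+\frac9{64}<\frac27,
\]
a contradiction. So $A=T$, and \eqref{eq:charge} and \eqref{eq:sumA} give $1-\mu(R)\le\sqrt{s\delta}+(m+17)\delta$. This is stronger than the claimed bound.
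\end{proof}

\subsection*{Equal Costs}

With equal costs, we show that the set $T$ itself meets the bound of Theorem~\ref{thm:hard}. The next lemma compares visibilities in $T$ with visibilities in $S^*$.

\begin{lemma}\label{lem:compare}
Suppose that $s\ge64$ and $\delta<2/s$. Let $S'=S^*\cap T$, and for $i\in S'$ let
\[
p_i=\min\Bigl\{1,\frac1{\lambda_i(T)}\Bigr\},\qquad \tau_i=\frac{2\lambda_i(S^*)}{s}.
\]
Then $\sum_{i\in S'}(1+p_i-1/\tau_i)\le n$.
\end{lemma}

\begin{proof}
Let $V_\omega$ be the set of agents in $S'$ with best color $\omega$, and let $\Gamma_\omega$ be their part of the sum. Let $\beta_\omega=e_\omega(S')/e_\omega(S^*)$ be the surviving fraction of color $\omega$, with $\beta_\omega=0$ if $e_\omega(S^*)=0$. We first show that every color satisfies
\begin{equation}\label{eq:color}
\Gamma_\omega\le\frac ns\Bigl(1-\frac{\beta_\omega}8\Bigr).
\end{equation}

By \eqref{eq:mass}, $\sum_{i\in V_\omega}\tau_i\le2n/s$. If $|V_\omega|\ge4n/s$, Cauchy--Schwarz gives $\sum_{i\in V_\omega}1/\tau_i\ge s|V_\omega|^2/(2n)\ge2|V_\omega|$, and so $\Gamma_\omega\le0$. We may therefore assume that $|V_\omega|<4n/s\le n/16$.

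For $i\in V_\omega$, let $u_i=n\,d_\omega(i,S')/(s\,e_\omega(S^*))$ be the part of $\tau_i$ that comes from edges inside $S'$. Such an edge has at most two endpoints in $V_\omega$, while any other edge of $S^*$ has at most one. Hence
\begin{equation}\label{eq:split}
\sum_{i\in V_\omega}u_i\le\frac{2\beta_\omega n}s,\qquad
\sum_{i\in V_\omega}(\tau_i-u_i)\le\frac{(1-\beta_\omega)n}s.
\end{equation}
If $u_i>0$, then $p_i\le2e_\omega(T)/(n\,d_\omega(i,S'))$. Since $e_\omega(T)\le4e_\omega(S')$, it follows that
\begin{equation}\label{eq:product}
p_iu_i\le\frac{8\beta_\omega}s,
\end{equation}
and this also holds if $u_i=0$. Using $0\le p_i\le1$, the AM--GM inequality, and $u_i\le\tau_i$,
\[
1+p_i\le\sqrt{1+3p_i}\le\frac1{\tau_i}+\tau_i\cdot\frac{1+3p_i}4
\le\frac1{\tau_i}+(\tau_i-u_i)+\frac{u_i}4+\frac34p_iu_i.
\]
Summing over $V_\omega$ and applying \eqref{eq:split} and \eqref{eq:product} gives
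\[
\Gamma_\omega\le\frac ns\Bigl(1-\beta_\omega+\frac{\beta_\omega}2+6\beta_\omega\frac{|V_\omega|}n\Bigr)
\le\frac ns\Bigl(1-\frac{\beta_\omega}8\Bigr).
\]
This proves \eqref{eq:color}.

There are $s+1$ colors, so it remains to save $n/s$. Suppose first that some color has $q_\omega(S^*)\ge4/s$. By \eqref{eq:common}, every $i\in V_\omega$ then has $\tau_i\le1/2$, so $\Gamma_\omega\le0$. The other $s$ colors contribute at most $n$ by \eqref{eq:color}.

Otherwise $\beta_\omega\ge(s/4)\,q_\omega(S')$ for every color. By Lemma~\ref{lem:large} and $a\le\delta<1/32$,
\[
\sum_\omega\beta_\omega\ge\frac s4f(S')\ge16(1-9a)>8.
\]
Summing \eqref{eq:color} now gives $\sum_\omega\Gamma_\omega\le(n/s)(s+1-1)=n$.
\end{proof}

\begin{theorem}\label{thm:equal}
For $m\ge65$ and equal costs, Algorithm~\ref{alg:main} obtains utility at least $\max\{0,1-s\delta/2\}$, where $\delta=1-\OPT$.
\end{theorem}

\begin{proof}
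The empty team is a candidate, so we may assume that $\delta<2/s\le1/32$. Let $c$ be the common cost. By \eqref{eq:mass}, the visibilities $\lambda_i(S^*)$ sum to at most $mn$. Cauchy--Schwarz and \eqref{eq:size} give
\begin{equation}\label{eq:wage}
P\ge\frac{c\,|S^*|^2}{mn^2}\ge\frac{c\,f(S^*)}m.
\end{equation}
Together with \eqref{eq:P}, this shows that $c\le m\delta<2m/s\le65/32$.

We have $|V\setminus T|\le4an\le n/8$, so the third part of Lemma~\ref{lem:large} applies to $T$. In the notation of Lemma~\ref{lem:compare}, it gives $1/\lambda_i(T)\le p_i+3\gamma_i$ for $i\in S'$. It gives $1/\lambda_i(T)\le1+3\gamma_i$ for the at most $an$ agents in $T\setminus S'$. Hence
\[
1-\mu(T)\le9a+4ca+\frac cn\sum_{i\in S'}p_i.
\]
By Lemma~\ref{lem:compare} and $|V\setminus S'|\le5an$,
\[
\frac cn\sum_{i\in S'}p_i\le\frac cn\,|V\setminus S'|+\frac s2\cdot\frac1n\sum_{i\in S'}\frac c{\lambda_i(S^*)}\le5ca+\frac s2P.
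\]
Since $9(1+c)<32\le s/2$, we conclude that $1-\mu(T)\le9(1+c)a+sP/2\le s\delta/2$.
\end{proof}

\subsection*{Combining the Bounds}

\begin{corollary}
Assume that $\mathrm P\ne\mathrm{NP}$. Fix $m$ and $\delta$, and consider the best utility that a deterministic polynomial time algorithm can guarantee on instances of $m$-GSC with $\OPT\ge1-\delta$.
\begin{enumerate}
\item For arbitrary costs, $m\ge2$, and $\delta\in(0,1/m]$, it lies between $1-\sqrt{s\delta}-64m\delta$ and $1-\sqrt{s\delta}+s\delta/4$.
\item For equal costs, $m\ge65$, and $\delta\in(0,1)$, it equals $\max\{0,1-s\delta/2\}$.
\end{enumerate}
Moreover, for equal costs and $m\ge65$, the smallest constant additive error achievable on all instances is $1-2/(m-1)$.
\end{corollary}

\begin{proof}
The guarantees of Theorems~\ref{thm:general} and~\ref{thm:equal} are nonincreasing in $\delta$, so they hold whenever $\OPT\ge1-\delta$. Since $\mu$ can be evaluated efficiently, a guarantee above the stated upper bounds would solve a problem of Theorem~\ref{thm:hard}. The additive error in Theorem~\ref{thm:equal} is at most $1-\delta-\max\{0,1-s\delta/2\}$. This is largest at $\delta=2/s$, where it equals $1-2/s$. The first part of Theorem~\ref{thm:hard} rules out every smaller constant.
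\end{proof}

\section{Open Problems and Future Directions}

For equal costs and $2\le m\le64$, we have not determined the best additive error. The most interesting case is that of three outcomes and unit rewards. There our lower bound is $1/8$, while Appendix~\ref{app:linear} and the randomized PTAS of \cite{DDPP} give error $1/2+\epsilon$. We did not optimize the constant $65$. For arbitrary costs, the exact approximation curve is open for every $m\ge2$.

The good contracts in our reduction pay each agent at most $2$ on any outcome, but they pay $\Theta(n)$ in total on a rare outcome. Is there an additive PTAS for constant $m$ if the total payment on each outcome is bounded by a constant?

Finally, the running time of Algorithm~\ref{alg:main} is polynomial only for fixed $m$. It would be interesting to obtain the same guarantees in time polynomial in both $n$ and $m$.

\begin{thebibliography}{99}

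\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In \emph{STOC}, 1995.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem{AS} S.~Arora and S.~Safra. Probabilistic checking of proofs: A new characterization of NP. \emph{Journal of the ACM}, 45(1), 1998.

\bibitem{BFN} M.~Babaioff, M.~Feldman, and N.~Nisan. Combinatorial agency. In \emph{EC}, 2006.

\bibitem{Bar} R.~Bar-Yehuda. Using homogeneous weights for approximating the partial cover problem. \emph{Journal of Algorithms}, 39(2), 2001.

\bibitem{BE} R.~Bar-Yehuda and S.~Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem{CMG21} M.~Castiglioni, A.~Marchesi, and N.~Gatti. Bayesian agency: Linear versus tractable contracts. In \emph{EC}, 2021.

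\bibitem{CMG23} M.~Castiglioni, A.~Marchesi, and N.~Gatti. Multi-agent contract design: How to commission multiple agents with individual outcomes. In \emph{EC}, 2023.

\bibitem{DDPP} R.~Deo-Campo Vuong, S.~Dughmi, N.~Patel, and A.~Prasad. On supermodular contracts and dense subgraphs. In \emph{SODA}, 2024. arXiv:2308.07473.

\bibitem{DEFK} P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Multi-agent contracts. In \emph{STOC}, 2023. arXiv:2211.05434.

\bibitem{DRT19} P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. Simple versus optimal contracts. In \emph{EC}, 2019.

\bibitem{DRT21} P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. The complexity of contracts. \emph{SIAM Journal on Computing}, 50(1), 2021.

\bibitem{EFMS} T.~Ezra, M.~Feldman, M.~Molina, and M.~Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.

\bibitem{EFS} T.~Ezra, M.~Feldman, and M.~Schlesinger. On the (in)approximability of combinatorial contracts. In \emph{ITCS}, 2024.

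\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{Journal of the ACM}, 43(2), 1996.

\bibitem{FSS} M.~Feldman, M.~Schlesinger, and S.~Shani. Settling the complexity landscape of multi-agent contracts with binary actions. arXiv:2609.34665, 2026.

\bibitem{Hol} B.~Holmstr\"om. Moral hazard and observability. \emph{Bell Journal of Economics}, 10(1), 1979.

\bibitem{PS} K.~Pashkovich and J.~Skitsko. Linear contracts for supermodular functions based on graphs. arXiv:2412.13290, 2024.

\bibitem{TBGGT} C.~Tsourakakis, F.~Bonchi, A.~Gionis, F.~Gullo, and M.~Tsiarli. Denser than the densest subgraph: Extracting optimal quasi-cliques with quality guarantees. In \emph{KDD}, 2013.

\end{thebibliography}

\appendix
\section{A Guarantee for Linear Contracts}\label{app:linear}

With equal costs, Example~\ref{ex:linear} is nearly the worst case for linear contracts. The team in the proof below is an optimal quasi-clique in the sense of \cite{TBGGT}.

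\begin{proposition}
For $m\ge2$ and equal costs, some linear contract has utility at least $1-m\delta-1/(n-1)$, where $\delta=1-\OPT$. In particular, the best linear contract has additive error at most $1-1/m+1/(n-1)$.
\end{proposition}

\begin{proof}
Let $c$ be the common cost, and let $F=f(S^*)$. Inequality \eqref{eq:wage} uses only the equality of the costs, so
\[
m\delta=ma+mP\ge2(1-F)+cF\ge1-F(F-c).
\]
If $F\le c$, then $m\delta\ge1$ and the empty team suffices. Otherwise it is enough to find a team $Q$ with $\lin(Q)\ge F(F-c)-1/(n-1)$.

Let $\pi(S)=\binom{|S|}2/\emax$, and let $Q$ maximize $\Phi(S)=f(S)-c\,\pi(S)$. Then $\Phi(Q)\ge\Phi(V)\ge F-c>0$, so $k=|Q|\ge2$. For $i\in Q$, let $y_i=\nd_i(Q)(n-1)/(k-1)\le1$. The inequality $\Phi(Q)\ge\Phi(Q\setminus\{i\})$ says that $y_i\ge c$. The average of these numbers is
\[
\bar y=\frac{f(Q)}{\pi(Q)}=c+\frac{\Phi(Q)}{\pi(Q)}\ge F.
\]
For $y\in[c,1]$ we have $c/y\le1+c-y$. Therefore
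\[
\frac1n\sum_{i\in Q}\frac c{\nd_i(Q)}\le\frac1{k-1}\sum_{i\in Q}\frac c{y_i}
\le\frac k{k-1}(1+c-\bar y)\le1+c-\bar y+\frac1{k-1}.
\]
Using $f(Q)\le(k-1)/(n-1)$, we obtain
\[
\lin(Q)\ge f(Q)(\bar y-c)-\frac{f(Q)}{k-1}\ge\bar y\,\Phi(Q)-\frac1{n-1}\ge F(F-c)-\frac1{n-1}.
\]
The bound on the additive error follows because $1-\delta-\max\{0,1-m\delta\}\le1-1/m$.
\end{proof}

\end{document}
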